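# The normalization trick for the inverse Ising problem: a spin-glass barrier and exact errors on random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalization trick of Ricci-Tersenghi corrects Bethe inference of Ising couplings by one self-consistent factor per spin. In the first part of this work I show that, for any correlation matrix and any magnetizations, its equations have at most one stable solution, and that this solution satisfies the de Almeida–Thouless condition. Hence, in zero field, the stable solution cannot recover couplings $\pm\beta$ on any graph of mean degree $d$ once $(d-1)\tanh^2\beta>1$. In the second part I compute the large-size error on random regular graphs, in zero field and with exact correlations. For spin glasses it vanishes whenever $(d-1)\tanh^2\beta<1$, so the barrier is sharp. For ferromagnets, the case for which the trick was recommended, it is strictly larger than the error of the plain Bethe formula throughout the ordered phase.

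---

The Bethe approximation (BA) gives a closed formula for the couplings of an Ising model in terms of its magnetizations and inverse correlation matrix [1,2]. The formula uses only the off-diagonal entries of that matrix. Ricci-Tersenghi [1] proposed to use the diagonal entries as well, at the price of $N$ new unknowns found by iteration. In his experiments, with at most 100 spins, this *normalization trick* was the best method overall for ferromagnets, and he recommended it for unfrustrated and weakly frustrated models. The question I address is how far this improvement can go.

Related consistency conditions have since been studied by high-temperature expansions and numerically [3,4]. Nguyen and Berg [5] explained why the coexistence of several states spoils mean-field inference. Rigorous limitations are known for Bethe learning without linear response [6], for some graph selection algorithms [7], and, if $\mathrm{RP}\neq\mathrm{NP}$, for high-precision inversion in the worst case [8,9]. Efficient inversion becomes possible when moments of higher order are supplied [10]. None of these results determines the range or the error of the trick, and I know of no earlier theorem about it.

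My starting point is that the equations of the trick are the variance equations of Gaussian belief propagation in other variables. The monotonicity and convexity of those equations have been exploited in Refs. [11–13], and the proof in Section III adapts these ideas. The new point is that stability of the trick is the same as stability of the *inferred* model against spin-glass order. This gives a lower bound on the error at every system size, whatever the quality of the data.

To compute errors on random graphs I need every row of the inverse correlation matrix. In the ordered phase this cannot be obtained by a high-temperature expansion. I use a theorem of Montanari, Mossel and Sly [14], extend their local limit from typical sites to all sites of a random graph, and show that the local limit determines the inverse matrix.

## I. THE MODEL AND THE NORMALIZED BETHE APPROXIMATION

Consider $N$ spins $s_i=\pm1$ with law
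$$P(s)\propto\exp\Big[\sum_{i<j}J_{ij}s_is_j+\sum_ih_is_i\Big].$$
Let $m_i$ be the magnetizations, $C$ the connected correlation matrix, and $K=C^{-1}$. As in Ref. [1], the error of an estimate $J'$ is
$$\Delta_J=\Big[\sum_{i<j}(J'_{ij}-J_{ij})^2\Big/\sum_{i<j}J_{ij}^2\Big]^{1/2}.$$

For symmetric weights $r_{ij}\in(-1,1)$ define
$$H(r)_{ii}=1+\sum_{k\ne i}\frac{r_{ik}^2}{1-r_{ik}^2},\qquad H(r)_{ij}=-\frac{r_{ij}}{1-r_{ij}^2}\quad(i\neq j).\tag{1}$$
Linear response in the BA estimates $K_{ij}$ by $H(r)_{ij}/\sqrt{(1-m_i^2)(1-m_j^2)}$, where $r_{ij}$ is the correlation coefficient of the Bethe marginal of the pair $ij$ [2,15]. For null magnetizations, $r_{ij}=\tanh J_{ij}$.

The trick multiplies this estimate by $\lambda_i\lambda_j$ and equates it to $K_{ij}$, diagonal included. With $y_i=(1-m_i^2)/\lambda_i^2>0$, its equations are
$$\sqrt{y_iy_j}\,K_{ij}=H(r)_{ij}\qquad\text{for all }i,j.\tag{2}$$
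The magnetizations have dropped out. They are needed only to convert $r$ into couplings.

Given $y$, the off-diagonal equations fix $r$ uniquely, and $r_{ij}^2/(1-r_{ij}^2)=\psi(\sqrt{y_iy_j}K_{ij})$, where
$$\psi(x)=\tfrac12\big(\sqrt{1+4x^2}-1\big).$$
The function $\psi$ is even and convex, and
$$\psi(1+\psi)=x^2,\qquad\psi(x)\le|x|,\qquad|\psi(x)-\psi(x')|\le|x^2-x'^2|.\tag{3}$$
The diagonal equations become $y=T(y)$, with
$$T_i(y)=\frac1{K_{ii}}\Big[1+\sum_{k\ne i}\psi\big(\sqrt{y_iy_k}\,K_{ik}\big)\Big].\tag{4}$$
For null magnetizations the inferred couplings are
$$J'_{ij}=-\tfrac12\operatorname{asinh}\big(2\sqrt{y_iy_j}\,K_{ij}\big),\tag{5}$$
and the plain Bethe formula is Eq. (5) with $y\equiv1$.

The algorithm of Ref. [1] is the damped iteration of $T$. I call a solution **stable** if the Jacobian of $T$ there has no eigenvalue larger than 1. Damping replaces the Jacobian by a convex combination with the identity, so it cannot remove such an eigenvalue. By the output of the trick I always mean a stable solution.

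Finally, if Eq. (2) holds, the quantities $p_{ki}=r_{ik}^2/[y_i(1-r_{ik}^2)]$ satisfy $p_{ki}=K_{ik}^2/(K_{kk}-\sum_{l\ne i,k}p_{lk})$. This is the Gaussian recursion mentioned above.

## II. THE TRICK IN THE DIRECT PROBLEM

In the direct problem the couplings are known, and the trick replaces the Bethe estimate $\Gamma_{ij}$ of the correlations by $\Gamma_{ij}/\sqrt{\Gamma_{ii}\Gamma_{jj}}$. For ferromagnets this step can be justified, and improved.

Take zero field and put $t_{ij}=\tanh J_{ij}$. For a set $\gamma$ of bonds, let $t^\gamma$ be the product of their weights and $\partial\gamma$ the set of sites of odd degree. The high-temperature expansion reads
$$\Big\langle\prod_{i\in A}s_i\Big\rangle=\frac{Z_A}{Z},\qquad Z_A=\sum_{\partial\gamma=A}t^\gamma,\qquad Z=Z_\emptyset.\tag{6}$$
It implies
$$\big(H(t)\,C\big)_{ji}=\frac1Z\sum_{\partial\gamma=\{i\}\triangle\{j\}}t^\gamma\,(1-\deg_\gamma j).\tag{7}$$
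Indeed, the left side is $C_{ji}-\sum_kt_{jk}(C_{ki}-t_{jk}C_{ji})/(1-t_{jk}^2)$. Split the sums for $C_{ki}$ and $C_{ji}$ according to whether they use the bond $jk$. The $k$th term is then the part of $C_{ji}$ coming from sets that contain this bond.

On a ring, a site of $\partial\gamma$ has degree one. If $\tau$ is the product of all the weights, Eq. (7) gives
$$C^{-1}=\frac{1+\tau}{1-\tau}\,H(t)\qquad\text{(ring, zero field).}\tag{8}$$

**Proposition 1.** *For a zero-field ferromagnet with $H(t)$ positive definite, $\Gamma=H(t)^{-1}$ satisfies*
$$C_{ij}\le\frac{\Gamma_{ij}}{\max(\Gamma_{ii},\Gamma_{jj})}\le\frac{\Gamma_{ij}}{\sqrt{\Gamma_{ii}\Gamma_{jj}}}\le\Gamma_{ij}.$$
*The first two inequalities are equalities on rings.*

*Proof.* A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. By Eq. (7), $H(t)C\le I$ entrywise. Hence $C\le\Gamma$ entrywise, and $\Gamma_{ii}\ge1$.

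The vector $w=\Gamma_{\cdot i}/\Gamma_{ii}-C_{\cdot i}$ vanishes at $i$ and has $(H(t)w)_j\ge0$ for $j\ne i$. Inverting $H(t)$ on the sites other than $i$ gives $w\ge0$. Now exchange $i$ and $j$. The last claim follows from Eq. (8). ∎

The bound $C_{ij}\le\Gamma_{ij}$ is known [16,17]. The proposition adds that normalizing lowers the estimate without overshooting. The inverse problem behaves differently.

## III. A BARRIER FOR THE INVERSE PROBLEM

Write $r^2$ for the weights $r_{ij}^2$. On a tree, $H(r^2)^{-1}$ is the matrix of squared correlation coefficients, that is, the spin-glass susceptibility. The condition $H(r^2)\succeq0$ is therefore the Bethe form of the de Almeida–Thouless condition [18]. On a $d$-regular graph with uniform $|r|$ it reads $(d-1)r^2\le1$.

**Theorem 2.** *Let $K$ be any positive definite matrix.*

*(a) Equation (2) has a solution if and only if $T(\bar y)\le\bar y$ for some positive vector $\bar y$. In that case $\lim_nT^n(0)$ is the least solution, and it is at most $\bar y$.*

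*(b) A solution is stable if and only if $H(r^2)\succeq0$.*

*(c) The least solution is stable, and no other solution is.*

*Proof.* Part (a) holds because $T$ is continuous and increasing, with $T(0)>0$.

For (b), put $q=r^2$. When $|x|=|r|/(1-r^2)$ one has $x\psi'(x)/2=q/(1-q^2)$. At a solution, therefore,
$$H(r)_{ii}\frac{\partial\ln T_i}{\partial\ln y_k}=\frac{q_{ik}}{1-q_{ik}^2}\quad(k\ne i),\qquad H(r)_{ii}\frac{\partial\ln T_i}{\partial\ln y_i}=\sum_{k\ne i}\frac{q_{ik}}{1-q_{ik}^2}.$$
Since $\frac q{1-q}-\frac q{1-q^2}=\frac{q^2}{1-q^2}$, the Jacobian in logarithmic variables is
$$I-\operatorname{diag}\big(H(r)_{ii}\big)^{-1}H(q).\tag{9}$$
It has an eigenvalue above 1 exactly when $H(q)$ has a negative eigenvalue.

For (c), I may assume that the graph of nonzero $K_{ij}$ is connected. All pairs below are edges of this graph. Let $\omega$ be the lowest eigenvalue of $H(q)$. By the Perron–Frobenius theorem it has a positive eigenvector $z$.

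If $\omega<0$, Eq. (9) shows that $\bar y_i=y_ie^{-\epsilon z_i}$ satisfies $T(\bar y)\le\bar y$ for small $\epsilon>0$. So an unstable solution is not the least one.

Now suppose $\omega\ge0$, and define $\eta_{ik}=(z_i-q_{ik}z_k)/(1-q_{ik}^2)$. Then $z_i=\eta_{ik}+q_{ik}\eta_{ki}$ and $(H(q)z)_i=z_i-\sum_lq_{il}\eta_{li}$, so
$$\eta_{ik}=\omega z_i+\sum_{l\ne k}q_{il}\eta_{li}.\tag{10}$$
If $\eta_{ik}<0$, then some $\eta_{li}<0$, which forces $z_l<z_i$. This could be repeated forever, which is impossible on a finite graph. Hence $\eta\ge0$.

Let $y'\le y$ be the least solution, with weights $q'$, and put
$$g_i=\frac{y_i}{y_i'}\ge1,\qquad\alpha_{ik}=g_i\,\frac{1-q_{ik}}{1-q'_{ik}},\qquad\xi_{ik}=\frac{1-1/\alpha_{ik}}{1-q_{ik}}.$$
The off-diagonal equations give $q_{ik}=\alpha_{ik}\alpha_{ki}q'_{ik}$. The diagonal ones give $H(r)_{ii}=g_iH(r')_{ii}$, which can be written in either of the forms
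$$g_i-1=\sum_lq_{il}\xi_{li},\qquad\alpha_{ik}\xi_{ik}=\sum_{l\ne k}q_{il}\xi_{li}.\tag{11}$$
Multiply the second form by $q_{ik}\eta_{ki}$, sum over ordered pairs, and use Eq. (10) and the first form. The result is
$$\sum_{i,k}q_{ik}\,\eta_{ki}\,(\alpha_{ik}-1)\,\xi_{ik}=-\omega\sum_iz_i(g_i-1)\le0.$$
Every term on the left is nonnegative, so all of them vanish.

Thus $\alpha_{ik}\ne1$ implies $\eta_{ki}=0$, and hence $z_k<z_i$. By Eq. (11) it also implies $\alpha_{li}\ne1$ for some $l$. This would give an infinite strictly increasing sequence of values of $z$. Therefore every $\alpha_{ik}$ equals 1, so $g\equiv1$ and $y=y'$. ∎

Testing $H(r^2)\succeq0$ on the constant vector gives a sum rule, valid for any magnetizations:
$$\sum_{i<j}\frac{2r_{ij}^2}{1+r_{ij}^2}\le N.\tag{12}$$
For null magnetizations the summand is $1-\operatorname{sech}2J'_{ij}$. The trick can thus return only about one strong bond per spin.

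The constant $N$ is optimal. By Eq. (8) the true couplings of a ring solve Eq. (2). This solution is stable because $H(t^2)$ is diagonally dominant, and it saturates Eq. (12) as the couplings grow.

**Corollary 3.** *Let the true model have $dN/2$ bonds of strength $\pm\beta$, with $d>2$, on any graph. Apply the trick with null magnetizations to any positive definite matrix, exact or empirical. For every $0<b<\beta$, a stable solution has*
$$\Delta_J^2\ge\Big(1-\frac b\beta\Big)^2\Big(1-\frac{2}{d\,(1-\operatorname{sech}2b)}\Big).\tag{13}$$
*Consequently $\Delta_J$ is bounded away from zero, uniformly in $N$, whenever*
$$\beta>\beta_{SG}\equiv\operatorname{atanh}\frac1{\sqrt{d-1}}.$$
*The optimized lower bound on $\Delta_J$ tends to $\sqrt{1-2/d}$ as $\beta\to\infty$.*

*Proof.* By Eq. (12), at most $N/(1-\operatorname{sech}2b)$ pairs have $|J'_{ij}|\ge b$. Every other true bond is wrong by at least $\beta-b$. The second factor in Eq. (13) is positive exactly when $b>\beta_{SG}$. For the limit, take $b=\sqrt\beta$. ∎

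## IV. EXACT RESULTS ON RANDOM REGULAR GRAPHS

Let the graph be uniformly random among simple $d$-regular graphs on $N$ sites, with $d\ge3$ fixed. The field is zero and $C$ is exact. I consider two benchmarks of Ref. [1]:

- the ferromagnet, with all couplings equal to $\beta>0$ and critical point $\beta_c=\operatorname{atanh}\frac1{d-1}$;
- the spin glass, with independent symmetric couplings $\pm\beta$.

Limits as $N\to\infty$ are in probability, and "whp" means with probability tending to one.

Put $t=\tanh\beta$. For the ferromagnet, let $a$ be the cavity magnetization, that is, the largest solution of $a=\tanh[(d-1)\operatorname{atanh}(ta)]$. Set
$$\delta=\operatorname{atanh}(ta^2).$$
Both $a$ and $\delta$ are positive exactly when $\beta>\beta_c$.

**Theorem 4.** *For the ferromagnet at any $\beta>0$, a stable solution exists whp. The errors with and without the trick satisfy*
$$\Delta_J^{\rm norm}\to\frac\delta\beta,\qquad\Delta_J^{\rm BA}\to\frac{\operatorname{asinh}(e^{2\delta}\sinh2\beta)}{2\beta}-1.\tag{14}$$
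*Both limits vanish for $\beta\le\beta_c$. For every $\beta>\beta_c$ both are positive and the first is strictly larger. Their ratio tends to $\frac{(d-1)^2+1}{2(d-1)}$ as $\beta\downarrow\beta_c$.*

For $d=4$, the degree used in Ref. [1], one has $e^{2\delta}=3\sinh2\beta-\cosh2\beta$ in the ordered phase. At $\beta=0.4$ the limiting error is about $0.35$ with the trick and $0.25$ without it.

**Theorem 5.** *For the spin glass with $0<\beta<\beta_{SG}$, a stable solution exists whp and $\Delta_J^{\rm norm}\to0$. The threshold in Corollary 3 is therefore sharp.*

I prove the two theorems together. For the spin glass I assume $\beta<\beta_{SG}$ and set $a=\delta=0$. Define
$$m=\frac{a(1+t)}{1+ta^2},\qquad v=1-m^2,\qquad r=\frac{t(1-a^2)}{1-t^2a^2}=\tanh(\beta-\delta).\tag{15}$$
For the ferromagnet, $(d-1)r$ is the slope of the concave cavity recursion at its largest fixed point, so $(d-1)r\le1$. In both cases, then,
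$$(d-1)r^2<1.\tag{16}$$

### A. The limiting states

A single bad site could destroy the solution of Eq. (2), so the few short cycles of the graph cannot be ignored. For fixed $n$, the number of cycles of length at most $n$ is bounded in probability, and whp no ball of radius $n$ contains two cycles [19].

The possible local limits $\mathbb G$ are thus the infinite $d$-regular tree and the infinite $d$-regular graphs with exactly one ring. After a gauge transformation all couplings of $\mathbb G$ are positive, except possibly one ring bond in the spin glass. Gauge transformations do not affect $T$.

Call *core* the ring, or one chosen site in the case of the tree. Every other site $j$ has a parent $p$, one step nearer to the core. Define a Gibbs state $\mu$ on $\mathbb G$ as follows:

- the core is an Ising model with a field $\operatorname{atanh}(ta)$ for each bond leaving it;
- every other spin is drawn from its parent, with probability proportional to $(1+as_j)(1+ts_js_p)$.

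This state is tail trivial. For the ferromagnet it is the plus state. For the spin glass on the tree it is the free state, which is tail trivial when $(d-1)t^2<1$ [20]. With a ring, deleting one ring bond changes $\mu$ by a bounded density and leaves the free state on a subtree of the regular tree.

The conditional mean of $s_j$ is $m+r(s_p-m)$. The variables $s_j-rs_p$ are therefore uncorrelated with each other and with the core. Their variances $\sigma_j^2$ lie between a positive constant and 1, and tend to $\sigma^2=v(1-r^2)$ far from the core.

Let $\chi$ be the covariance of $\mu$, and $Q$ the inverse covariance of the core. The matrix $P$ with entries $P_{jp}=r$ has $\|P^n\|^2\le d(d-1)^{n-1}r^{2n}$. By Eq. (16), $(I-P)^{-1}$ is bounded on $\ell^2$. Hence $\chi$ is bounded, and its inverse is
$$K^{\mathbb G}=Q+\sum_{j\notin\rm core}\sigma_j^{-2}(e_j-re_p)(e_j-re_p)^{\mathsf T}.\tag{17}$$
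On the tree this is $H(r)/v$. Its diagonal entries are $K_0=[1+(d-1)r^2]/\sigma^2$, and its bond entries are $-K_1$, with $K_1=r/\sigma^2$.

For rings I need a constant $\kappa>0$, independent of the length $\ell$, such that
$$Q_{ii}-\sum_{k\ne i}|Q_{ik}|\ge\kappa.\tag{18}$$
For the spin glass, Eq. (8) shows that the left side is $\frac{1+\tau}{1-\tau}\frac{1-t}{1+t}$, with $|\tau|\le t^3$.

For the ferromagnet, let $\rho\in(0,1)$ be the ratio of the eigenvalues of the transfer matrix. The covariance at separation $n$ is $c_1(\rho^n+\rho^{\ell-n})+c_2$, with $0<c_1\le1$ and $0\le c_2\le4\rho^\ell$. The inverse of the first term is a positive multiple of $H(\rho)$ on the ring. Adding $c_2$ subtracts a nonnegative constant from every entry of the inverse. So $Q$ has nonpositive off-diagonal entries, and the left side of Eq. (18) is the reciprocal of the row sum of the covariance. That sum is at most $2/(1-\rho)+4\ell\rho^\ell$, which is bounded.

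### B. The inverse correlation matrix

Say that a site $o$ of the random graph is *$n$-like* a site $o'$ of $\mathbb G$ if their balls of radius $n$ agree up to gauge. Let $\nu$ be the equal mixture of $\mu$ and its image under a global spin flip.

**Lemma 6.** *Fix $\mathbb G$, $o'$, $R$ and $\epsilon>0$. There is $n$ such that, for large $N$, the following holds with probability at least $1-\epsilon$. At every site that is $n$-like $o'$, the law of the spins in the ball of radius $R$ is within $\epsilon$ of $\nu$ in total variation.*

The proof is in the Appendix. The next lemma passes from local laws to whole rows of $K$.

**Lemma 7.** *Fix $\mathbb G$, $o'$ and $\epsilon>0$. There is $n$ such that, for large $N$, the following holds with probability at least $1-\epsilon$. At every site $o$ that is $n$-like $o'$,*
$$\|Ke_o-K^{\mathbb G}e_{o'}\|_2\le\epsilon.$$
*Here the second vector, which has finite support, is transported by the isomorphism and extended by zero.*

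*Proof.* For any vector $w$, some independent set carries a fraction $1/(d+1)$ of $\|w\|^2$. Conditioning on its complement, as in Ref. [8], bounds the variance of $w\cdot s$ from below and gives
$$\|K\|\le(d+1)\cosh^2(d\beta).\tag{19}$$

Let $C_R$ be the mean conditional covariance of the spins, given those at distance at least $R$ from $o$. Put $E=C-C_R$. Then $0\preceq E\preceq C$, so $EKE\preceq E$. From $Ke_o-w=K(e_o-C_Rw)-KEw$ it follows that
$$\|Ke_o-w\|\le\|K\|\,\|e_o-C_Rw\|+\big(\|K\|\;w^{\mathsf T}Ew\big)^{1/2}.\tag{20}$$
If $w$ is supported in the ball of radius $R$, both $C_Rw$ and $w^{\mathsf T}Ew$ are expectations of fixed functions of the spins in that ball. By Lemma 6, it suffices to make the right side small when these expectations are taken in $\nu$.

Choose a finitely supported $w$, arbitrarily close to $K^{\mathbb G}e_{o'}$, with $\sum_jw_j\langle s_j\rangle_\mu=0$. This is possible because the magnetizations of $\mu$ either vanish or are not square summable. Then $\chi w$ is arbitrarily close to $e_{o'}$, and $\langle(w\cdot s)^2\rangle_\nu=w^{\mathsf T}\chi w$.

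By flip symmetry, the mean conditional covariance $\chi_R$ is the same under $\nu$ and under $\mu$. Hence $0\preceq\chi_R\preceq\chi$. Tail triviality gives $w^{\mathsf T}(\chi-\chi_R)w\to0$ as $R\to\infty$. Finally,
$$\|(\chi-\chi_R)w\|^2\le\|\chi\|\;w^{\mathsf T}(\chi-\chi_R)w\to0.$$
Both terms of Eq. (20) are therefore as small as desired. ∎

### C. Solving the normalized equations

**Lemma 8.** *There is a constant $L$ such that, whp, the stable solution exists and $\max_iy_i\le L$. Moreover $N^{-1}\sum_i|y_i-v|\to0$.*

*Proof.* Put $S_i(y)=K_{ii}[y_i-T_i(y)]$. By Theorem 2, any positive $\bar y$ with $S(\bar y)\ge0$ proves existence and bounds the stable solution from above.

*An upper bound on $\mathbb G$.* Suppose $\mathbb G$ has a ring. Fix $0<\epsilon<\min(\kappa/2,1/4)$ with $(1+\epsilon)(d-1)r^2<1$. Set $\bar y=4/\kappa$ on the ring, and elsewhere
$$\bar y_j=\theta_j\sigma_j^2+\theta_j^2r^2\,\bar y_p,\qquad\theta_j=1+\epsilon\sigma_j^2.$$
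These values are bounded away from zero and are at most $L=\max(4,4/\kappa)$. Far from the ring they tend to a constant $y_\infty>v$, with $y_\infty=v+O(\epsilon)$.

The first identity in Eq. (3) gives
$$\psi\big(\sqrt{\bar y_j\bar y_p}\,K^{\mathbb G}_{jp}\big)=\frac{\theta_jr^2\bar y_p}{\sigma_j^2}=\frac{\bar y_j}{\theta_j\sigma_j^2}-1.$$
Use the last expression for the bond to the parent, and the middle one for the bonds to the children. With Eqs. (17) and (18) this yields
$$S_j=\epsilon\,\bar y_j\Big[\frac1{\theta_j}-(d-1)r^2\Big]\quad\text{off the ring},\qquad S_j\ge(\kappa-\epsilon)\bar y_j-1\ge1\quad\text{on the ring}.$$
So $S$ is bounded below by a positive constant that does not depend on the ring. The same calculation applies to the constant vector $y_\infty$ on the tree.

*Transfer to the random graph.* Take $\epsilon'$ much smaller than this constant. Apply Lemma 7 to the tree with accuracy $\epsilon'$, obtaining a radius $n_1$. Call a cycle short if its length is at most $2n_1+1$.

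Choose $n_2>n_1$ so that $|\bar y_j-y_\infty|\le\epsilon'$ at distance $n_2$ or more from a short ring. On the random graph, use the values above within distance $n_2$ of a short cycle, and $y_\infty$ elsewhere.

The sites in the first group have finitely many types, and whp each is $n$-like its type for any fixed $n$. Apply Lemma 7 to each type, with failure probabilities summing to $\epsilon'$. All remaining sites are $n_1$-like a site of the tree. Thus, with probability at least $1-2\epsilon'-o(1)$, every row of $K$ is within $\epsilon'$ of its model.

By Eqs. (3) and (19), each $S_i$ then differs from its model value by $O(\epsilon')$, with a constant depending only on $d$ and $\beta$. So $S(\bar y)>0$. Since $\epsilon'$ is arbitrary, the stable solution exists whp. It is at most $L$ everywhere, and at most $v+O(\epsilon)$ outside a vanishing fraction of the sites.

*A lower bound.* The increasing convex function $\phi(x)=[1+d\,\psi(K_1x)]/K_0$ has $\phi(v)=v$ and $\phi(y_\infty)<y_\infty$. Hence $\phi(x)>x$ on $[0,v)$, and $\phi^n(0)\to v$.

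Now $y\ge T^n(0)$, and dropping from Eq. (4) the pairs that are not bonds only lowers $T$. For fixed $n$, Lemma 7 therefore gives $y_i\ge\phi^n(0)-o(1)$ outside a vanishing fraction of the sites. Let $n\to\infty$ and $\epsilon\to0$. ∎

### D. The errors

*Proof of Theorems 4 and 5.* Let $K^{\rm tree}$ be the matrix with $K_0$ on the diagonal, $-K_1\operatorname{sgn}J_{ij}$ on the bonds, and zero elsewhere. Lemmas 7 and 8, together with Eq. (19), give
$$\frac1N\sum_{i,j}\big(K_{ij}-K_{ij}^{\rm tree}\big)^2\to0,\qquad\frac1N\sum_{i,j}\big(\sqrt{y_iy_j}\,K_{ij}-vK_{ij}^{\rm tree}\big)^2\to0.$$
The function $\frac12\operatorname{asinh}2x$ in Eq. (5) is 1-Lipschitz, so the errors can be computed from $K^{\rm tree}$.

With the trick, $vK_1=r/(1-r^2)$, so the inferred bond strength is $\operatorname{atanh}r=\beta-\delta$. This proves Theorem 5 and the first limit in Eq. (14).

Without the trick, the inferred strength $J_{\rm BA}$ satisfies $\sinh2J_{\rm BA}=2K_1$. Equation (15) gives
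$$v=\frac{(1-a^2)(1-t^2a^2)}{(1+ta^2)^2},\qquad1-r^2=\frac{(1-t^2)(1-t^2a^4)}{(1-t^2a^2)^2},$$
and hence
$$2K_1=\frac{2t}{1-t^2}\,\frac{1+ta^2}{1-ta^2}=e^{2\delta}\sinh2\beta.$$
This proves the second limit.

For $\delta>0$ one has $\sinh2\beta<e^{2\delta}\sinh2\beta<\sinh(2\beta+2\delta)$, that is, $0<J_{\rm BA}-\beta<\delta$. As $\beta\downarrow\beta_c$, $\delta\to0$ and $J_{\rm BA}-\beta\sim\delta\tanh2\beta_c$. The ratio of the errors therefore tends to $\coth2\beta_c$, which is the stated value. ∎

Both theorems also hold when $C$ is replaced by the empirical second moments of $M$ independent samples, with null magnetizations, provided $M/N^2\to\infty$. The sampling error then vanishes in Frobenius norm, and Eq. (19) carries Lemma 7 over.

## V. CONCLUSIONS

The stable solution of the normalization trick always satisfies the de Almeida–Thouless condition, whatever the data and the magnetizations. For zero-field couplings $\pm\beta$, this forces an error bounded away from zero beyond $\beta_{SG}$ on every graph. On random regular spin glasses the trick is asymptotically exact below that point, so the threshold cannot be lowered.

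For ferromagnets the effect of normalizing depends on the problem. In the zero-field direct problem it never worsens the estimate, as long as the Bethe matrix is positive definite. In the inverse problem on large random regular graphs it overcorrects throughout the ordered phase. The plain formula overestimates the couplings by less than $\delta$, while the trick underestimates them by $\delta$. This does not contradict the small-size experiments of Ref. [1], but it shows that their ranking of the two methods does not persist at large $N$.

I have not analyzed the accuracy of the unstable solutions of Eq. (2), nor the different consistency schemes of Refs. [3,4]. I also do not know whether Eq. (2) has a solution for every ferromagnet.

## APPENDIX: THE LOCAL LAW AT EVERY SITE

Here I prove Lemma 6. Write $B_R$ for the ball of radius $R$ around $o$. By enlarging $R$, I may assume that it contains the ring, if there is one.

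### 1. Ferromagnetic models

Let $f(h)=\operatorname{atanh}(t\tanh h)$ and $h^*=\operatorname{atanh}a$. On a $(d-1)$-ary tree the cavity fields obey $h=\sum_cf(h_c)$, where the sum runs over the children. With all-plus boundary conditions they converge to $h^*$.

If $\beta\le\beta_c$, then $h^*=0$. The fields produced by any boundary condition lie between the all-minus and all-plus ones, so they tend to zero and the lemma follows.

Assume now that $(d-1)t>1$. I use two known facts about random regular graphs.

- For each $\eta>0$ there is $\epsilon_0>0$ such that, whp, every set of $k\le\epsilon_0N$ sites has at least $(d-2-\eta)k$ outgoing bonds [21].
- Under the Gibbs measure, $|N^{-1}\sum_is_i|\to m$ in probability. This follows from Ref. [14], which treats locally tree-like regular expanders.

In the random-cluster representation [22], each cluster receives an independent uniform sign. Each bond is open with conditional probability at least $t$, whatever the state of the other bonds.

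*There is at most one cluster of linear size.* Suppose two clusters have sizes $k_1\ge k_2\ge\epsilon_0N$. Orient the first along the sum of the spins outside both. Flipping the second then changes $|\sum_is_i|$ by $2k_2$. By the second fact, two such clusters occur with probability $o(1)$.

*Clusters of intermediate size are unlikely at every site.* Choose $\eta$ with $(d-1-\eta)t>1$. Explore the cluster of a given site by revealing, one at a time, bonds leading to sites not yet reached. If the cluster has $k\le\epsilon_0N$ sites, the exploration finds only $k-1$ open bonds in at least $(d-1-\eta)k-1$ trials. By Chernoff's bound this has probability at most $c'e^{-ck}$, uniformly in the site.

*The boundary condition seen by a ball.* Take $R\ll R_1\ll n$ and put $U=B_{R_1}$. Condition on the bonds outside $U$. Let $X$ be the set of boundary sites of $U$ that are joined, by open bonds outside $U$, to distance $n$ from $o$.

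The subtrees of the boundary sites are disjoint, and $(d-1)t>1$. So $X$ stochastically dominates a set of independently chosen sites, with a positive density that does not depend on $n$. A boundary site not in $X$ is joined outside $U$ to no other boundary site.

Closing all bonds of $U$ changes probabilities by a factor bounded in terms of $R_1$. By the two preceding paragraphs, the sites of $X$ are therefore all joined to each other outside $U$, except with probability $O_{R_1}(e^{-cn})+o(1)$. This bound is uniform in $o$.

When they are so joined, the spins of $U$ follow the equal mixture of two Ising measures. In one the sites of $X$ are fixed to $+1$, in the other to $-1$, and the rest of the boundary is free.

*The cavity fields converge.* It remains to show that, with $X$ fixed to $+1$, the cavity fields entering $B_R$ tend to $h^*$ in probability as $R_1\to\infty$. The all-plus boundary gives the upper bound.

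For the lower bound, start the recursion with $h^*$ on the independently chosen sites and $0$ elsewhere. The fields stay in $[0,h^*]$. There $(d-1)f(h)\ge h$, with equality only at the endpoints. Their mean therefore increases from level to level, and its increments tend to zero. Their law converges to a law on $\{0,h^*\}$ that has positive mean and is invariant under the recursion. Since $d-1\ge2$, a nontrivial mixture would generate intermediate values. The limit is thus the constant $h^*$, as required. ∎

### 2. Spin glass models

I use second moments of the expansion (6), following the method of Aizenman, Lebowitz and Ruelle [23]. Under the average $\mathbb E_J$ over the signs, the monomials $t^\gamma$ are orthogonal.

Put $x=t^2$ and
$$W_n=\sum_{\text{cycles }c,\ |c|>n}|c|\,x^{|c|}.$$
In the configuration model the expected number of cycles of length $\ell$ is
$$\frac{(d-1)^\ell}{2\ell}\prod_{j=0}^{\ell-1}\frac{d(N-j)}{dN-2j-1}\le\frac{(d-1)^\ell}{\ell},$$
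and the graph is simple with probability bounded away from zero [19]. Since $(d-1)x<1$, the mean of $W_0$ is bounded, and the mean of $W_n$ tends to zero as $n\to\infty$, uniformly in $N$.

*The denominator.* For fixed $n$, the cycles of length at most $n$ are disjoint whp. Let $Z^0=\prod_{|c|\le n}(1+t^c)$. An even subgraph that is not a union of these cycles contains a longer one, so
$$\mathbb E_J(Z-Z^0)^2\le W_ne^{W_0}.$$
Also $\ln Z^0=\sum_{|c|\le n}t^c+O(W_0)$, and the sum has variance at most $W_0$. Hence $Z$ is bounded away from zero in probability.

*The numerators.* Let $o$ be $n$-like $o'$, let $U=B_R$, and let $A\subseteq U$. Denote by $Z^U_A$ the sum (6) restricted to the bonds of $U$. The correlation of $A$ in $\nu$ is $g_A=Z_A^U/Z_\emptyset^U$. Summing over sets $\gamma$ of bonds outside $U$ gives
$$Z_A-g_AZ=\sum_{\partial\gamma\subseteq U}t^\gamma\big[Z^U_{A\triangle\partial\gamma}-g_AZ^U_{\partial\gamma}\big].$$
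The bracket vanishes when $\partial\gamma=\emptyset$. It has modulus at most 4, because $U$ has at most one cycle.

A contributing $\gamma$ splits into cycles and at least one path that joins two sites of $U$ and has no interior site in $U$. Let $P_o$ be the sum of $x^{|\pi|}$ over such paths $\pi$. Then
$$\mathbb E_J(Z_A-g_AZ)^2\le16\,e^{W_0}\big(e^{P_o}-1\big).$$
Each such path is longer than $n-R$, and closes through $U$ into a cycle with at most $2R$ additional bonds. A cycle $c$ arises from $O_R(|c|)$ pairs $(o,\pi)$. Therefore $\sum_oP_o\le c_RW_{n-R}$, for a constant $c_R$ independent of $n$ and $N$.

It follows that $\sum_{o,A}(Z_A-g_AZ)^2$ tends to zero in probability as $n\to\infty$, uniformly in $N$. Dividing by $Z^2$ shows that all correlations in all these balls are simultaneously close to those of $\nu$. ∎
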